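# Accelerated unconstrained black box optimization in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers the unconstrained minimization of a smooth convex function of $n$ variables from exact function values. Let $L$ be the Lipschitz constant of the gradient and $r$ the distance from the starting point to a minimizer, both measured in the same norm. For Euclidean norms, $\mathcal O(n\sqrt{Lr^2/\varepsilon})$ evaluations are known to suffice for accuracy $\varepsilon$. We prove that the same bound, with an absolute constant, holds for a randomized search in **every** norm, provided $L$ and the Löwner ellipsoid of the norm are given. Deterministic gradient methods with $n$ evaluations per gradient cannot match this. In the maximum norm with $Lr^2/\varepsilon=n$, the best bounds known to us drop from about $n^2$ to $n^{3/2}$.

For absolute norms, i.e., norms invariant under sign changes of the coordinates, the norm need not be known. A single algorithm, which learns a scaling vector during the run, attains the bound for all absolute norms up to logarithmic factors. Apart from $\varepsilon$ it needs only crude bounds on the curvature and the distance, and these enter logarithmically.

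We also treat strongly convex functions and small gradients. For the $\ell_\alpha$ norms with $\alpha\ge2$, we show that the bound cannot be improved unless the Euclidean bound can.

**Keywords** Derivative-free optimization · complexity bounds · acceleration · non-Euclidean norms · scaling

## 1 Introduction

We study the minimization of a convex function $f:\mathbb R^n\to\mathbb R$ that is accessible only through its values. Every complexity bound for this problem refers to a norm, and its constants can change enormously with the norm. The user of a black box rarely knows which norm suits the problem.

The solver **VRBBO** of Kimiaei & Neumaier [12] illustrates the difficulty. It searches along random directions from a cube, multiplied componentwise by a scaling vector $s$. Its complexity is analyzed in the scaled 2-norm defined by a fixed $s$, whereas the implementation estimates $s$ by a heuristic. This raises two questions:

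- How fast can a black box method be if the norm that suits $f$ is not a scaled 2-norm?
- Can a scaling vector be learned, with a guarantee, at negligible cost?

### 1.1 Related work

Accelerated methods with random directions go back to Nesterov [15] and Nesterov & Spokoiny [17]. More general sampling schemes were analyzed by Tu et al. [21]. Random directions were combined with a prox-function of 1-norm type by Duchi et al. [6] and, with acceleration under Euclidean smoothness, by Gorbunov et al. [7]. Bounds involving the trace of a curvature matrix appear in Stich et al. [20] and Yue et al. [23]. Sidford & Tian [19] accelerated $\ell_\infty$ regression by coordinate methods that use the explicit form of the objective.

The closest work on learning a scaling is the multidimensional backtracking of Kunstner et al. [13]. It uses gradients, turns failed steps into cuts, and matches the unaccelerated rate of the best diagonal preconditioner up to a factor $\sqrt{2n}$. An accelerated gradient method that adapts to a finite list of norms is given in [24].

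### 1.2 Known complexity results

**Assumptions.** Throughout, $\|\cdot\|$ is a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, function values are exact, and the following conditions hold.

(A1) $f$ is convex and differentiable with gradient $g(x)$, and it has a minimizer $\widehat x$ with value $\widehat f$.

(A2) $f$ is **$L$-smooth** in $\|\cdot\|$ for some $L>0$, i.e.,
$$f(x+p)\le f(x)+g(x)^Tp+\tfrac12L\|p\|^2\quad\text{for all }x,p\in\mathbb R^n.$$

Given a starting point $x^0$ and $\varepsilon>0$, the goal is a point with $f(x)-\widehat f\le\varepsilon$. We put
$$r:=\|\widehat x-x^0\|,\qquad \tau:=Lr^2/\varepsilon.$$

For Euclidean norms, the basic version of **VRBBO** needs $\mathcal O(n\varepsilon^{-1})$ evaluations for a fixed failure probability [12], and the method of [17] needs $\mathcal O(n\sqrt\tau)$. Wu et al. [22] showed that $n\sqrt\tau$ is the optimal order for deterministic methods in a range of accuracies. Lower bounds in other geometries are studied by Dorn et al. [5].

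Outside Euclidean geometry, acceleration of gradient methods deteriorates. In the $\ell_\alpha$ norm with $\alpha\geq2$ and in high dimension, about $\tau^{\alpha/(\alpha+2)}$ gradients are necessary (Guzmán & Nemirovski [8]) and sufficient (see d'Aspremont et al. [4]). In the maximum norm, acceleration is lost altogether. Independently of smoothness, $n^2$ evaluations suffice up to logarithms (Protasov [18]); a nearly matching deterministic lower bound for nonsmooth functions is due to Kerger [11].

| method | evaluations | $\alpha=\infty,\ \tau=n$ |
|---|---|---|
| optimal gradient method with finite differences | $n\tau^{\alpha/(\alpha+2)}$ | $n^2$ |
| method of [17], after passing to the 2-norm | $n^{3/2-1/\alpha}\sqrt\tau$ | $n^2$ |
| method of [18] | $n^2$ | $n^2$ |
| present paper | $n\sqrt\tau$ | $n^{3/2}$ |

Table 1: Complexity in the $\ell_\alpha$ norm, $2\le\alpha\le\infty$, up to logarithmic factors.

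### 1.3 Our contribution

**Acceleration in every norm.** The algorithm **ARS-basic** (accelerated random search) needs $\mathcal O(n\sqrt\tau)$ evaluations in every norm (Theorem 1). It uses $L$ and the Löwner ellipsoid of the norm, which is the ellipsoid of least volume containing the unit ball. Thus, at $\mathcal O(n)$ function values per step, the Euclidean rate is available in every geometry. It is not available to deterministic methods with one gradient per step (Proposition 6).

**A provable scaling vector.** The algorithm **ARS** knows neither the norm nor $L$. It attains the same bound up to logarithmic factors for every absolute norm (Theorem 2), including all weighted $\ell_\alpha$ norms and mixed group norms. When a curvature test fails, $\mathcal O(\log n)$ further evaluations select one component of $s$ to be halved. Each evaluation is accompanied by $\mathcal O(n)$ arithmetic operations.

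| case | goal | given norm | unknown absolute norm |
|---|---|---|---|
| convex | $f-\widehat f\le\varepsilon$ | $\mathcal O(n\sqrt\tau)$ | $\widetilde{\mathcal O}(n\sqrt\tau)$ |
| $\sigma$-strongly convex, $L/\sigma$ given | $f-\widehat f\le\varepsilon$ | $\widetilde{\mathcal O}(n\sqrt{L/\sigma})$ | $\widetilde{\mathcal O}(n\sqrt{L/\sigma})$ |
| convex, $r$ given | $\Vert g\Vert_*\le\varepsilon$ | $\widetilde{\mathcal O}(n\sqrt{Lr/\varepsilon})$ | not treated |

Table 2: Results for a fixed failure probability and small $\varepsilon$. The tilde hides logarithmic factors.

The acceleration argument itself is standard. It combines dual averaging [16] with a descent step, as in the linear coupling of Allen-Zhu & Orecchia [1]. The new ingredients are the choice of directions and auxiliary norms that makes it work in every geometry, and the update of $s$.

## 2 A line search technique with rescaling

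This section provides the estimates for single directions and then builds a multi-line search that either succeeds or improves the scaling.

### 2.1 Probing a direction

For a fixed point $y$ and $h>0$, define the forward difference and the second difference
$$d(p):=\frac{f(y+hp)-f(y)}h,\qquad b(q):=f(y+q)+f(y-q)-2f(y).$$
We write $g=g(y)$.

**Proposition 1** *Assume (A1) and (A2). Then for all $p,q\in\mathbb R^n$:*

*(i) $0\le d(p)-g^Tp\le\frac12hL\|p\|^2$.*

*(ii) $f(y)-\min\{f(y+q),f(y-q)\}\ge|g^Tq|-b(q)$.*

*(iii) The function $b$ is convex, nonnegative and $2L$-smooth, and $w:=\nabla b(q)$ satisfies*
$$w^Tq\ge b(q),\qquad\|w\|_*^2\le4L\,b(q).\tag{1}$$

*Proof* Part (i) follows from convexity and (A2). For (ii), convexity gives
$$f(y-q)=b(q)+2f(y)-f(y+q)\le b(q)+f(y)-g^Tq,$$
and the same holds with $-q$ in place of $q$.

The first three properties in (iii) are immediate from (A1) and (A2). Convexity gives $0=b(0)\ge b(q)-w^Tq$. Finally,
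$$0\le b(q+p)\le b(q)+w^Tp+L\|p\|^2,$$
and minimizing the right-hand side over $p$ gives the second inequality in (1). □

### 2.2 Random search directions

By John's theorem [9], for every norm there is a positive definite matrix
$$H=\sum_jc_ju_ju_j^T,\qquad\|u_j\|\le1,\quad c_j\ge0,\quad\sum_jc_j=n,\tag{2}$$
where the sum is finite, such that $|u|_H:=\sqrt{u^TH^{-1}u}$ satisfies
$$|u|_H\le\|u\|\le\sqrt n\,|u|_H.\tag{3}$$
The unit ball of $|\cdot|_H$ is the Löwner ellipsoid. A proof of (2) and (3) is recalled in Subsection 6.1.

For the $\ell_\alpha$ norm with $\alpha\ge2$, in any orthonormal basis, $H=n^{1-2/\alpha}I$. For the spectral norm of $k\times k$ matrices, $H=kI$. Our algorithm uses $H$ but not the vectors $u_j$.

**Proposition 2** *Assume (A2). If $q\sim N(0,H)$ and $t\ge0$ is fixed, then $\mathbf E\,b(tq)\le nLt^2$.*

*Proof* By (2) we may write $q=\sum_j\sqrt{c_j}\,\xi_ju_j$ with independent standard normal $\xi_j$. For every $x$, (A2) gives
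$$\mathbf Ef(x\pm t\sqrt{c_j}\,\xi_ju_j)\le f(x)+\tfrac12Lt^2c_j.$$
Applying this to one summand at a time yields $\mathbf Ef(y\pm tq)\le f(y)+\frac12nLt^2$. □

For an unknown norm we use the vertices of a box. Let $s\in\mathbb R^n$ be positive, and let $\circ$ and $/$ act componentwise. A **box direction** is a vector $p=s\circ\xi$ with $\xi$ uniformly distributed in $\{-1,1\}^n$.

**Proposition 3** *With $\gamma:=\|s\circ g\|_2$, a box direction satisfies*
$$\mathbf E\big[(g^Tp)\,\xi/s\big]=g,\qquad\mathbf E(g^Tp)^2=\gamma^2,\qquad\Pr\big(|g^Tp|\ge\gamma/2\big)\ge\tfrac3{16}.$$

*Proof* The identities follow from $\mathbf E\,\xi\xi^T=I$. The inequality is trivial for $\gamma=0$. Otherwise $\mathbf E(g^Tp)^4\le3\gamma^4$, and the Paley–Zygmund inequality gives the lower bound $(3/4)^2/3$. □

### 2.3 Updating the scaling vector

For $u\in\mathbb R^n$ put
$$Y(u,s):=\sum_i|u_i|/s_i.$$
Suppose that the norm is absolute and that $s$ maximizes $\prod_is_i$ subject to $L\|s\|^2\le1$. Then the curvature of $f$ along every box direction is at most 1, and the optimality condition gives $Y(u,s)\le n\sqrt L\|u\|$ for all $u$. This is the idea behind Lozanovskii's factorization [14]. It serves only as motivation here: we approximate both properties without knowing the norm.

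We assume that two crude bounds are available.

(A3) Positive numbers $\lambda$ and $r_{\max}$ are given such that $f$ is $\lambda$-smooth in the maximum norm and $\|\widehat x-x^0\|_\infty\le r_{\max}$.

Define
$$\kappa:=\max\Big\{1,\frac{\lambda r_{\max}^2}\varepsilon\Big\},\quad s_{\max}:=\sqrt{\frac\kappa\lambda},\quad\Lambda:=\lceil\log_2\kappa\rceil+10,\quad m:=n\Lambda,\quad\theta:=\frac1{3m\kappa}.\tag{4}$$
All components of $s$ start at $s_{\max}$ and never increase. We write $q^{[j]}$ for the vector obtained from $q$ by setting all components after the $j$th to zero.

**Algorithm 1 rescale**

**Input.** A point $y$, a scaling vector $s$, and $q=t\,s\circ\xi$ with $t>0$, $\xi\in\{-1,1\}^n$ and $b(q)>t^2$.

1. Draw a level $l$ uniformly from $(0,b(q))$.
2. With $\phi_j:=\big(b(q+\theta q^{[j]})-b(q)\big)/\theta$, find by bisection on $\{0,\dots,n\}$ an index $i$ with $\phi_{i-1}<l\le\phi_i$.
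3. Replace $s_i$ by $s_i/2$.

The sequence $\phi_j$ need not be monotone. But $\phi_0=0$, and $\phi_n\ge b(q)$ by convexity and (1). Hence bisection can maintain a bracket, and it uses at most $2\lceil\log_2n\rceil$ evaluations.

**Proposition 4** *Assume (A1)–(A3) with an absolute norm. Then, for every $u\in\mathbb R^n$, the output $s^+$ of* **rescale** *satisfies*
$$\mathbf E\,Y(u,s^+)^2\le\Big(1+\frac1m\Big)\big(Y(u,s)+3\sqrt L\|u\|\big)^2.\tag{5}$$
*After at most $m$ adaptively chosen calls, the final scaling vector satisfies*
$$\mathbf E\,Y(u,s)^2\le\mathrm e\,\big(\|u\|_1/s_{\max}+3m\sqrt L\|u\|\big)^2.\tag{6}$$

*Proof* Write $b=b(q)$, $w=\nabla b(q)$, $Y=Y(u,s)$ and $c=\sqrt L\|u\|$. The function $b(\cdot)$ is convex and $2\lambda$-smooth in the maximum norm, so
$$0\le\phi_j-w^Tq^{[j]}\le\theta\lambda\|q\|_\infty^2\le\theta\kappa t^2\le\frac b{3m}.$$
The index $i$ can be selected only if $l\in(\phi_{i-1},\phi_i]$. Its probability is therefore at most
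$$\frac{t\,s_i|w_i|}b+\frac1{3m}.$$

If $i$ is selected, $Y$ increases by $D:=|u_i|/s_i\le Y$. Since the norm is absolute, $\sum_i|w_i||u_i|\le\|w\|_*\|u\|$. Using (1) and $t<\sqrt b$, we obtain
$$\mathbf ED\le\frac tb\|w\|_*\|u\|+\frac Y{3m}\le2c+\frac Y{3m}.$$
Consequently
$$\mathbf E(Y+D)^2\le Y^2+3Y\,\mathbf ED\le\Big(1+\frac1m\Big)Y^2+6cY,$$
which implies (5).

Let $Y_j$ be the value of $Y(u,s)$ after the $j$th call, or its final value if there are fewer calls. By (5) and Minkowski's inequality,
$$(\mathbf EY_{j+1}^2)^{1/2}\le(1+1/m)^{1/2}\big((\mathbf EY_j^2)^{1/2}+3c\big).$$
Iterating $m$ times gives (6). □

### 2.4 A multi-line search

As in [12], several random directions are tried so that, with high probability, one of them has a useful slope.

**Algorithm 2 MLS-box**

**Input.** A point $y$, a scaling vector $s$, a number $R$ of directions, and $h>0$.

1. Draw independent box directions $p_1,\dots,p_R$. Compute $t_j:=|d(p_j)|/2$ and $b(t_jp_j)$ for all $j$.
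2. If $b(t_jp_j)>t_j^2$ for some $j$, call **rescale** with $q=t_jp_j$ for the first such $j$, and report *failure*.
3. Otherwise report *success*, and return the best point $x^+$ among $y$ and the points $y\pm t_jp_j$.

A call is **unlucky** if $|g^Tp_j|<\gamma/2$ for all $j$. By Proposition 3 this has probability at most $(13/16)^R$. By Proposition 1(i) in the maximum norm, every box direction satisfies
$$|d(p)-g^Tp|\le\zeta:=h\kappa/2.\tag{7}$$

Suppose that a call succeeds and is not unlucky. Choose $j$ with $|g^Tp_j|\ge\gamma/2$, and put $G:=f(y)-f(x^+)$. Proposition 1(ii) and (7) give
$$G\ge t_j(2t_j-\zeta)-t_j^2\ge\tfrac12(t_j^2-\zeta^2),\qquad\gamma\le4t_j+2\zeta.$$
Therefore
$$\gamma^2\le32t_j^2+8\zeta^2\le64G+40\zeta^2.\tag{8}$$

## 3 An accelerated randomized algorithm

We first describe the iteration shared by both versions of the algorithm, and then the versions themselves.

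### 3.1 An accelerated iteration

Let $|\cdot|$ be an auxiliary norm, with dual $|\cdot|_*$, such that $\psi(x):=\frac12|x-x^0|^2$ is $\rho$-strongly convex with respect to $|\cdot|$. Fix $M>0$ and a maximal number $N$ of iterations.

The state consists of a counter $k$, a point $x$ and a vector $v$. Initially $k=0$, $x=x^0$ and $v=0$. Put
$$a_k:=\frac{k+1}M,\qquad A_k:=\frac{k(k+1)}{2M},$$
so that $A_{k+1}=A_k+a_k$. The next search starts at the point $y$ defined by
$$z:=\operatorname*{argmin}_{u}\{v^Tu+\psi(u)\},\qquad y:=\frac{kx+2z}{k+2}.\tag{9}$$
Given a point $x^+$ and a gradient estimate $\widetilde g$, an **iteration** is the update
$$x:=x^+,\qquad v:=v+a_k\widetilde g,\qquad k:=k+1.\tag{10}$$

Progress is measured by
$$\Phi:=A_k(f(x)-\widehat f)+V,\qquad V:=v^T\widehat x+\psi(\widehat x)-v^Tz-\psi(z).$$
Strong convexity gives $V\ge\frac\rho2|\widehat x-z|^2$. Initially $\Phi=\psi(\widehat x)$.

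**Proposition 5** *Assume (A1).*

*(i) Let $k<N$. Suppose that the random pair $(x^+,\widetilde g)$ satisfies $f(x^+)\le f(y)$ and*
$$|\mathbf E\widetilde g-g(y)|_*\le\delta,\qquad\mathbf E|\widetilde g|_*^2\le\rho M\,\mathbf E[f(y)-f(x^+)]+\delta^2.\tag{11}$$
*Then the value $\Phi^+$ after the iteration satisfies*
$$\mathbf E\Phi^+\le\Big(1+\frac1N\Big)\Phi+a_k\frac{N^2\delta^2}{\rho M}.\tag{12}$$

*(ii) If the auxiliary norm is replaced by a larger one and $z$ is recomputed, then $\Phi$ increases by at most the increase of $\psi(\widehat x)$.*

*Proof* (i) Write $a=a_k$. For all $u$,
$$v^Tu+\psi(u)\ge v^Tz+\psi(z)+\tfrac\rho2|u-z|^2.$$
Adding $a\widetilde g^Tu$ and minimizing over $u$ shows that
$$V^+\le V+a\widetilde g^T(\widehat x-z)+\frac{a^2}{2\rho}|\widetilde g|_*^2.$$
Since $a(y-z)=A_k(x-y)$, convexity gives
$$a\,g(y)^T(\widehat x-z)\le a(\widehat f-f(y))+A_k(f(x)-f(y)).$$
Combining these inequalities with (11) and $a^2M/2\le A_{k+1}$, we get
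$$\mathbf E\Phi^+\le\Phi+a\delta|\widehat x-z|+\frac{a^2\delta^2}{2\rho}.$$
Moreover,
$$a\delta|\widehat x-z|\le\frac\rho{2N}|\widehat x-z|^2+\frac{Na^2\delta^2}{2\rho}\le\frac\Phi N+\frac{Na^2\delta^2}{2\rho}.$$
Now (12) follows from $N+1\le2N$ and $a\le N/M$.

(ii) The minimum of $v^Tu+\psi(u)$ does not decrease when $\psi$ increases. □

### 3.2 The version for a given norm

**Algorithm 3 ARS-basic**

**Input.** $x^0$, $L$, the matrix $H$ from (2) and (3), $N$, and $h>0$.

1. Use $|\cdot|=|\cdot|_H$, $\rho=1$ and $M=96n^2L$, so that $z=x^0-Hv$.
2. Repeat $N$ times:
   - Compute $y$ by (9), and draw independent $p,q\sim N(0,H)$.
   - Put $t:=|d(p)|/(4nL)$, and let $x^+$ be the best of $y$, $y+tq$ and $y-tq$.
   - Perform (10) with $\widetilde g:=d(p)H^{-1}p$.
3. Return $x$.

Each iteration uses four evaluations.

### 3.3 The version with a learned scaling vector

Put
$$\rho:=\frac1{\log_2(2n)},\qquad\nu:=1+\rho,\qquad|u|:=\|u/s\|_\nu.\tag{13}$$
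For $1<\nu\le2$, the function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-strongly convex with respect to $\|\cdot\|_\nu$ [2]. So (13) is an admissible auxiliary norm, and it increases when a component of $s$ is halved.

Its dual is $|v|_*=\|s\circ v\|_{\nu^*}$ with $\nu^*=1+1/\rho>\log_2n$. In particular,
$$|\xi/s|_*=n^{1/\nu^*}\le2\quad\text{for }\xi\in\{-1,1\}^n.\tag{14}$$
The vector $x^0-z$ is the gradient of $\frac12|\cdot|_*^2$ at $v$, and it is computable in $\mathcal O(n)$ operations.

In addition to (4), define
$$K(\tau):=\Big\lceil175\,n\sqrt{\log_2(2n)}\,\big(1+3\Lambda\sqrt\tau\big)\Big\rceil,$$
$$N:=K(\kappa),\qquad M:=\frac{512}\rho,\qquad R:=\big\lceil5\ln(8(N+m))\big\rceil,\qquad h:=\frac{\sqrt\varepsilon}{3N\kappa}.\tag{15}$$

**Algorithm 4 ARS**

**Input.** $x^0$, $\varepsilon$, $\lambda$ and $r_{\max}$.

1. Set $s_i:=s_{\max}$ for all $i$.
2. Repeat the following **round** until $k=N$ or **rescale** has been called $m$ times:
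   - Compute $y$ by (9) with the current $s$, and call **MLS-box**.
   - On success, draw a new box direction $p=s\circ\xi$ and perform (10) with $\widetilde g:=d(p)\,\xi/s$.
   - On failure, leave $k$, $x$ and $v$ unchanged.
3. Return the best point evaluated.

The direction used for $\widetilde g$ is drawn after the test in **MLS-box**, so the test does not bias it.

## 4 Complexity analysis

We treat the convex case for both versions, then the strongly convex case and small gradients, and finally lower bounds.

### 4.1 The convex case with a given norm

**Theorem 1** *Assume (A1) and (A2) for an arbitrary norm. The output of* **ARS-basic** *satisfies*
$$\mathbf Ef(x)-\widehat f\le\frac{261\,n^2L\,|\widehat x-x^0|_H^2}{N^2}+3N^2h^2n^3L.\tag{16}$$
*In particular, if $N\ge33n\sqrt\tau$ and $h^2\le\varepsilon/(12N^2n^3L)$, then after $4N$ evaluations $f(x)-\widehat f\le\varepsilon$ holds with probability at least $\frac12$.*

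*Proof* We verify (11), conditionally on the past. Write $d=d(p)$, $\gamma^2=g^THg$ and $\omega=d-g^Tp$. By Proposition 1(i) and (3),
$$|\omega|\le\tfrac12hLn|p|_H^2.$$
The variable $|p|_H^2$ is $\chi^2$-distributed with $n$ degrees of freedom. Its second and third moments are at most $3n^2$ and $15n^3$. Hence
$$\bar\omega^2:=\mathbf E\omega^2\le\tfrac34h^2L^2n^4,\qquad\mathbf E\big[\omega^2|p|_H^2\big]\le4h^2L^2n^5.$$
We also have $\mathbf E[(g^Tp)H^{-1}p]=g$, $|H^{-1}p|_*=|p|_H$ and $\mathbf E[(g^Tp)^2|p|_H^2]=(n+2)\gamma^2$. Therefore
$$|\mathbf E\widetilde g-g|_*^2\le4h^2L^2n^5,\qquad\mathbf E|\widetilde g|_*^2\le6n\gamma^2+8h^2L^2n^5.\tag{17}$$

Let $G:=\mathbf E[f(y)-f(x^+)]$. The direction $q$ is independent of $t$, and $\mathbf E|g^Tq|=\sqrt{2/\pi}\,\gamma$. Propositions 1(ii) and 2 thus give
$$\begin{aligned}4nL\,G&\ge\sqrt{2/\pi}\,\gamma\,\mathbf E|d|-\tfrac14\mathbf Ed^2\\&\ge\tfrac2\pi\gamma^2-0.8\,\gamma\bar\omega-\tfrac14(\gamma+\bar\omega)^2\ \ge\ \tfrac14\gamma^2-4\bar\omega^2.\end{aligned}$$
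The last step uses $1.3\,\gamma\bar\omega\le0.13\,\gamma^2+3.25\,\bar\omega^2$. Substituting into (17) yields
$$\mathbf E|\widetilde g|_*^2\le96n^2L\,G+80h^2L^2n^5.$$
So (11) holds with $\delta^2=80h^2L^2n^5$.

Iterating (12), we find
$$A_N\big(\mathbf Ef(x)-\widehat f\big)\le\mathrm e\Big(\tfrac12|\widehat x-x^0|_H^2+A_N\frac{N^2\delta^2}M\Big).$$
Since $A_N\ge N^2/(2M)$ and $96\mathrm e<261$, this proves (16).

For the stated $N$ and $h$, (3) shows that both terms in (16) are at most $\varepsilon/4$. Markov's inequality completes the proof. □

For $0<\eta\le\frac12$, the best of $\lceil\log_2\eta^{-1}\rceil$ independent runs succeeds with probability at least $1-\eta$.

### 4.2 The convex case with an unknown absolute norm

**Theorem 2** *Assume (A1) and (A3). Let $\|\cdot\|$ be any absolute norm in which $f$ is $L$-smooth, and let $\tau=L\|\widehat x-x^0\|^2/\varepsilon$. With probability at least $\frac12$,* **ARS** *evaluates a point with $f(x)-\widehat f\le\varepsilon$ within its first*
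$$\mathcal O\Big(n\,(1+\sqrt\tau)\,\log^{5/2}(2n\kappa)\Big)$$
*evaluations. The implied constant is absolute, and the algorithm depends neither on the norm nor on $L$.*

*Proof* We may assume $\tau\le\kappa$, since otherwise the maximum norm gives a better bound. Put $K:=K(\tau)\le N$. We follow the algorithm until $k=K$ or until it stops. This takes at most $K+m$ rounds, each with at most $2+3R+2\lceil\log_2n\rceil$ evaluations. By (4) and (15), the total is of the stated order.

*Step 1: the number of rescalings.* If **rescale** is called $m=n\Lambda$ times, then $\prod_i(s_{\max}/s_i)=2^m$. By the inequality of arithmetic and geometric means, $\sum_i1/s_i\ge n2^\Lambda/s_{\max}$.

Apply (6) to the maximum norm, with $L=\lambda$ and $u=(1,\dots,1)^T$. By Markov's inequality and $\sqrt\kappa\le2^{\Lambda/2-5}$, the probability of $m$ calls is at most
$$\sqrt{\mathrm e}\,(1+3\Lambda\sqrt\kappa)\,2^{-\Lambda}\le4\sqrt{\mathrm e}\,\Lambda\,2^{-5-\Lambda/2}<\tfrac18,$$
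because $\Lambda\ge10$.

*Step 2: unlucky rounds.* The probability that some call of **MLS-box** is unlucky is at most $(N+m)(13/16)^R\le\frac18$. Let $\mathcal E$ be the event that $k=K$ is reached without an unlucky call. Together with Step 1, this gives $\Pr(\mathcal E)\ge\frac34$.

*Step 3: successful rounds.* Condition on the past and on a call that succeeds and is not unlucky. Proposition 3, (7) and (14) give $|\mathbf E\widetilde g-g|_*\le2\zeta$. With (8) they also give
$$\mathbf E|\widetilde g|_*^2\le4\,\mathbf E\,d(p)^2\le8\gamma^2+8\zeta^2\le512\big(f(y)-f(x^+)\big)+328\zeta^2.$$
Thus (11) holds with $\delta^2=512\zeta^2$, for which $\delta^2/(\rho M)=\zeta^2$.

*Step 4: a supermartingale.* Let $\chi$ be 1 as long as no call has been unlucky, and 0 afterwards. After each round, consider
$$Z:=\chi\,(1+1/N)^{-k}\,\Phi-\psi(\widehat x)-A_kN^2\zeta^2.$$
Initially $Z=0$. There are three kinds of rounds.

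- If $\chi=0$ after the round, then $Z$ does not increase, since $\Phi\ge0$ and both $\psi(\widehat x)$ and $A_k$ are nondecreasing.
- If $\chi=1$ and the call fails, then $Z$ does not increase, by Proposition 5(ii).
- If $\chi=1$ and the call succeeds, then $Z$ does not increase in conditional expectation, by Step 3 and (12).

Only finitely many states are reachable, so all these variables are integrable. Hence $\mathbf EZ\le0$ at the end.

On $\mathcal E$ we have $\Phi\ge A_K(f(x)-\widehat f)$. Also $\psi(\widehat x)\le\frac12Y(\widehat x-x^0,s)^2$, because $\|\cdot\|_\nu\le\|\cdot\|_1$. Therefore
$$\mathbf E\big[(f(x)-\widehat f)\mathbf 1_{\mathcal E}\big]\le\frac{\mathrm eM}{K^2}\,\mathbf E\,Y(\widehat x-x^0,s)^2+\mathrm eN^2\zeta^2.\tag{18}$$

*Step 5: conclusion.* By (A3) and (4), $\|\widehat x-x^0\|_1/s_{\max}\le n\sqrt\varepsilon$. Now (6), applied to the norm in the theorem, gives
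$$\mathbf E\,Y(\widehat x-x^0,s)^2\le\mathrm e\,n^2\varepsilon\,(1+3\Lambda\sqrt\tau)^2.$$
The first term in (18) is thus at most $512\mathrm e^2\varepsilon/175^2<\varepsilon/8$. Since $\zeta=\sqrt\varepsilon/(6N)$, the second is $\mathrm e\varepsilon/36<\varepsilon/8$.

By Markov's inequality, the probability that $\mathcal E$ occurs and $f(x)-\widehat f>\varepsilon$ is at most $\frac14$. As $\Pr(\mathcal E)\ge\frac34$, the theorem follows. □

Interleaving $\lceil\log_2\eta^{-1}\rceil$ independent copies raises the probability to $1-\eta$. The algorithm does not certify that the target has been reached; the theorem concerns the best point found so far.

### 4.3 The strongly convex case

If $f$ is $\sigma$-strongly convex in $\|\cdot\|$, then
$$f(x)-\widehat f\ge\tfrac\sigma2\|x-\widehat x\|^2\quad\text{for all }x.\tag{19}$$
Only this consequence is used below.

**Theorem 3** *Assume (A1), (A2) and (19). Let $0<\eta\le\frac12$, and let numbers $Q\ge\max\{1,L/\sigma\}$ and $\Delta\ge\max\{f(x^0)-\widehat f,\,2\varepsilon\}$ be given.*

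*(i) Restarts of* **ARS-basic** *find a point with $f(x)-\widehat f\le\varepsilon$ with probability at least $1-\eta$ in*
$$\mathcal O\Big(n\sqrt Q\,\log\frac\Delta{\eta\varepsilon}\Big)$$
*evaluations. Here it suffices that (19) holds with $|\cdot|_H$ in place of $\|\cdot\|$.*

*(ii) Suppose that the norm is absolute and that (A3) holds for every starting point with value at most $f(x^0)$. Put $J:=\lceil\log_2(\Delta/\varepsilon)\rceil$. Without knowledge of the norm, restarts of* **ARS** *achieve the same goal in*
$$\mathcal O\Big(n\sqrt Q\,J\log(J/\eta)\,\log^{5/2}(2n\kappa)\Big)$$
*evaluations.*

*Proof* (i) Take $N=\lceil33n\sqrt Q\rceil$ and $h^2=\eta\varepsilon/(12N^2n^3L)$. By (3), (16) and (19), a run that starts with gap $\Gamma$ ends with expected gap at most $\Gamma/2+\eta\varepsilon/4$. After $\lceil\log_2(2\Delta/(\eta\varepsilon))\rceil$ consecutive runs, the expected gap is at most $\eta\varepsilon$. Markov's inequality applies.

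(ii) In stage $j=1,\dots,J$, use the target $2^{-j}\Delta$ and start from the best point so far. If the preceding stage reached its target, (19) gives $\tau\le4Q$. Perform $\lceil\log_2(J/\eta)\rceil$ independent runs, each limited to $K(4Q)$ iterations. By the proof of Theorem 2, the stage fails with probability at most $\eta/J$. Summing the failure probabilities and the costs proves the claim. □

### 4.4 Small gradients

**Theorem 4** *Assume (A1) and (A2) for an arbitrary norm. Let $H$, $L$ and a bound $r\ge\|\widehat x-x^0\|$ be given, and let $0<\varepsilon\le Lr$ and $0<\eta\le\frac12$. A point with $\|g(x)\|_*\le\varepsilon$ can be found with probability at least $1-\eta$ in*
$$\mathcal O\Big(n\sqrt{Lr/\varepsilon}\,\log\frac{Lr}{\eta\varepsilon}\Big)$$
*evaluations.*

*Proof* We use the standard regularization $f_\mu(x):=f(x)+\frac\mu2|x-x^0|_H^2$ with $\mu:=\varepsilon/(2r)\le L/2$. By (3), $f_\mu$ is $2L$-smooth in $\|\cdot\|$. It is $\mu$-strongly convex in $|\cdot|_H$, and its initial gap is at most $Lr^2/2$. Its minimizer $x_\mu$ satisfies $|x_\mu-x^0|_H\le r$, because $f_\mu(x_\mu)\le f_\mu(\widehat x)$.

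Apply Theorem 3(i) to $f_\mu$ with $Q=4Lr/\varepsilon$ and accuracy $\varepsilon':=\varepsilon^2/(49L)$. On success,
$$\|\nabla f_\mu(x)\|_*\le\sqrt{4L\varepsilon'}=\tfrac27\varepsilon,\qquad\mu|x-x_\mu|_H\le\sqrt{2\mu\varepsilon'}\le\tfrac17\varepsilon.$$
Since (3) implies $\|H^{-1}u\|_*\le|u|_H$, we conclude that
$$\|g(x)\|_*\le\|\nabla f_\mu(x)\|_*+\mu|x-x^0|_H\le\big(\tfrac27+\tfrac17+\tfrac12\big)\varepsilon<\varepsilon.\qquad\square$$

### 4.5 Lower bounds

The first result is an unconstrained form of the lower bound in [8]. It is proved in Subsection 6.2.

**Proposition 6** *Let $1\le T<n$. Consider a deterministic method that queries $f$ and its gradient at $T$ points and then returns a point. There is an instance satisfying (A1) and (A2) in the maximum norm, with $\tau=128(T+1)\log_2(2T+4)$, on which the method misses the accuracy $\varepsilon$.*

For $\tau=n$, such a method therefore needs $\Omega(n/\log n)$ gradients. At $n$ evaluations per gradient this costs $\Omega(n^2/\log n)$ evaluations, whereas Theorem 1 needs $\mathcal O(n^{3/2})$.

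The second result shows that the $\ell_\alpha$ case is no easier than the Euclidean one. Normalize $x^0=0$ and $L=\varepsilon=1$. Let $C_\alpha(n,\tau)$ be the least number of evaluations with which a randomized method succeeds, with probability at least $\frac12$, on every instance in the $\ell_\alpha$ norm with $r^2\le\tau$. Similar transfers by linear maps are used in [5, 8].

**Proposition 7** *There is an absolute constant $c>0$ such that*
$$C_\alpha(n,\tau)\ge C_2(\lfloor n/2\rfloor,c^2\tau)\quad\text{for }n\ge2,\ 2\le\alpha\le\infty.$$

*Proof* By Kashin's theorem [10], there are an absolute constant $c>0$ and an $n\times\lfloor n/2\rfloor$ matrix $U$ with orthonormal columns such that $\|Uv\|_1\ge c\sqrt n\|v\|_2$ for all $v$. Let $\beta$ be the exponent conjugate to $\alpha$, and put $B:=n^{1/2-1/\beta}U^T$. Hölder's inequality gives
$$c\|v\|_2\le\|B^Tv\|_\beta\le\|v\|_2.$$
By duality, the image of the $\ell_\alpha$ unit ball under $B$ lies between the Euclidean balls of radii $c$ and 1.

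Let $F$ be a Euclidean instance with a minimizer of norm at most $c\sqrt\tau$. Then $f(x):=F(Bx)$ is convex and 1-smooth in the $\ell_\alpha$ norm, and it has a minimizer of $\ell_\alpha$ norm at most $\sqrt\tau$. Each evaluation of $f$ is one evaluation of $F$, and $B$ maps approximate minimizers of $f$ to those of $F$. □

## 5 Conclusion

For smooth convex unconstrained problems with exact function values, the Euclidean complexity bound $\mathcal O(n\sqrt{Lr^2/\varepsilon})$ holds in every given norm. For absolute norms it holds up to logarithmic factors without knowledge of the norm, and a single learned scaling vector suffices for this.

We have not proved a lower bound of order $n\sqrt\tau$ for randomized methods. For the $\ell_\alpha$ norms with $\alpha\geq2$, Proposition 7 only reduces that question to the Euclidean case. Nonconvex functions, noise and constraints are not covered. The constants were not optimized, and no claim is made about numerical performance.

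## 6 Tools for the analysis

### 6.1 The matrix $H$

We prove (2) and (3) by the classical determinant argument. The convex hull of $\{nuu^T:\|u\|\le1\}$ is compact and contains a positive definite matrix. Let $H$ maximize the determinant on this set. Then $H$ is positive definite and has the form (2).

For $\|u\|\le1$, the derivative of $\log\det(H+t(nuu^T-H))$ at $t=0$ equals $nu^TH^{-1}u-n$, and it cannot be positive. This is the first inequality in (3).

By (2), $v^THv\le n\|v\|_*^2$. Hence $v^Tu\le\sqrt n\,\|v\|_*|u|_H$ for all $v$, which gives the second inequality. □

### 6.2 Proof of Proposition 6

We adapt the resisting oracle of [8]. Put
$$\mu:=\frac1{2(T+1)},\qquad\rho:=\frac1{\log_2(2T+4)},\qquad\nu:=1+\rho.$$
For $\ell=(\ell_0,\dots,\ell_{T+1})$, define
$$S(\ell):=\max\Big\{\pi^T\ell-\tfrac\mu2\|\pi\|_\nu^2\ :\ \pi\ge0,\ \sum_j\pi_j=1\Big\}.$$
In dimension $T+2$ we have $\|\cdot\|_1\le2\|\cdot\|_\nu$. So the subtracted term is $\mu\rho/4$-strongly convex in the 1-norm. The conjugate of a $\sigma$-strongly convex function is $1/\sigma$-smooth in the dual norm [3]. Hence $S$ is convex and $L$-smooth in the maximum norm with $L=4/(\mu\rho)$.

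On the simplex, the partial derivatives of $\frac12\|\pi\|_\nu^2$ lie in $[0,1]$. By the optimality conditions, the maximizer therefore has $\pi_j=0$ whenever $\ell_j<\max_i\ell_i-\mu$.

Let $x^0=0$ and $f(x):=S(\ell(x))$, where
$$\ell_0(x):=-3,\qquad\ell_j(x):=\xi_jx_{i_j}-2j\mu\quad(1\le j\le T+1).$$
Regard the returned point as query number $T+1$. At the $j$th query $x^j$, choose $i_j$ as an unused index with largest $|x^j_i|$. Choose $\xi_j=\pm1$ so that $\xi_jx^j_{i_j}\ge0$.

For $j'>j$ we then have $\ell_{j'}(x^j)\le\ell_j(x^j)-2\mu$. So near $x^j$ the function $f$ does not depend on later choices, and all answers are consistent with the final $f$. Moreover,$$f(x^j)\ge\ell_j(x^j)-\mu/2\ge-1-\mu/2.$$

On the other hand, $f\ge-3-\mu/2$ everywhere. Equality holds at $\widehat x:=-4\sum_j\xi_je_{i_j}$, where $e_i$ is the $i$th coordinate vector, because only $\pi_0$ is nonzero there. The returned point thus has error at least 2.

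Finally, $f$ is convex and $L$-smooth in the maximum norm, and $r=4$. For $\varepsilon=1$ this gives $\tau=16L=128(T+1)\log_2(2T+4)$. □

## References

1. Z. Allen-Zhu and L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. In *Proc. ITCS* (2017).
2. K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115** (1994), 463–482.
3. A. Beck. *First-Order Methods in Optimization.* SIAM (2017).
4. A. d'Aspremont, C. Guzmán, and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.* **28** (2018), 2384–2405.
5. Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345 (2026).
6. J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inform. Theory* **61** (2015), 2788–2806.
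7. E. Gorbunov, P. Dvurechensky, and A. Gasnikov. An accelerated method for derivative-free smooth stochastic convex optimization. *SIAM J. Optim.* **32** (2022), 1210–1238.
8. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **31** (2015), 1–14.
9. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, Interscience (1948), 187–204.
10. B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.* **11** (1977), 317–333.
11. P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026).
12. M. Kimiaei and A. Neumaier. Efficient global unconstrained black box optimization. Manuscript, Universität Wien (2021).
13. F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527 (2023).
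14. G. Ya. Lozanovskii. On some Banach lattices. *Siberian Math. J.* **10** (1969), 419–431.
15. Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* **22** (2012), 341–362.
16. Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* **120** (2009), 221–259.
17. Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* **17** (2017), 527–566.
18. V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes* **59** (1996), 69–74.
19. A. Sidford and K. Tian. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. In *Proc. FOCS* (2018).
20. S. U. Stich, C. L. Müller, and B. Gärtner. Variable metric random pursuit. *Math. Program.* **156** (2016), 549–579.
21. S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, and B. Recht. Breaking locality accelerates block Gauss–Seidel. In *Proc. ICML* (2017).
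22. W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230 (2026).
23. P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. In *Proc. COLT* (2023).
24. The radiant dissent of gradient descent methods. arXiv:2612.12891 (2026).
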